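\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\allowdisplaybreaks

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\du}{\,\mathrm{d}u}
\newcommand{\dz}{\,\mathrm{d}z}

\title{Sensitivity of Wardrop Equilibria: Beyond the Average Latency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let the latency functions be polynomials of degree at most $p$ with nonnegative coefficients. Multiplying all travel demands by $1+\epsilon$ is known to multiply the \emph{average} equilibrium latency by at most $(1+\epsilon)^p$. We determine how unevenly this increase can be shared. In general networks, one convex inequality describes, up to closure, all outcomes in which no commodity's latency falls. As a result, no power mean other than the average has a network-independent bound, even for two commodities. With a common origin or a common destination, every power mean of order $0<q<\infty$ has one. We find the best such factor for all $p$, $\epsilon$ and $1\le q<\infty$. For affine latencies it is $1+\epsilon(q+1)^2/(4q)$.
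\end{abstract}

\section{Introduction and Notation}

This paper concerns Wardrop equilibria \citep{wardrop} and the way different travelers are affected when the demand grows. Throughout, latency functions are polynomials of degree at most $p\ge1$ with nonnegative coefficients. The demand grows by a factor $1+\epsilon$ with $\epsilon>0$, and we write
\[
\delta=(1+\epsilon)^p-1.
\]

For a single commodity, \citet{englert} proved that the equilibrium path latency grows by a factor of at most $1+\delta$. They also showed that with two commodities the latency of one of them can grow by an arbitrary factor. \citet{takalloo} observed that the factor $1+\delta$ still applies to the average latency in multi-commodity networks, and deduced bounds on the change of the price of anarchy. They noted that a large increase for one commodity has to be offset by small increases for others, and suggested that the latter commodities tend to carry more demand. This leaves open what can be guaranteed about the \emph{distribution} of latencies.

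The classical results on individual commodities are qualitative. A commodity's latency is monotone in its own demand \citep{hall} but not in the demands of others \citep{fisk}, and the vector of latencies is a monotone map of the demands \citep{dafermos}. More recent work treats smoothness in the demand \citep{cds-poa,wang}, monotonicity of edge flows \citep{cds-mono}, and H\"older continuity of the price of anarchy with instance-dependent constants \citep{wu}. \citet{kleer} and \citet{cheng} bound the change of the total cost under perturbed latencies and under approximate equilibrium, respectively. We know of no earlier network-independent bound on the demand sensitivity of higher moments or quantiles of the latencies.

We give two sets of results. For general networks, we strengthen the inequality of \citet{dafermos}. Under uniform growth, the new inequality is, up to closure, the only restriction on outcomes in which no latency falls (Theorem~\ref{thm:general}).

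For networks with a common origin or destination, much more is true. The $q$-norm of the latencies, $1\le q<\infty$, grows by a factor of at most
\[
(1+\epsilon)^{p(q+1)^2/(4q)},
\]
and the exponent is best possible. We also determine the best factor for each fixed $\epsilon$ (Theorems~\ref{thm:norm} and~\ref{thm:normtight}), and we give upper and lower bounds of the same form for the quantiles of the increase (Theorems~\ref{thm:quantile} and~\ref{thm:quantiletight}). For $q\ne1$, no other pattern of origin-destination (O-D) pairs admits any bound (Theorem~\ref{thm:dichotomy}).

Our approach to a common origin is to cut the network along the level sets of the \emph{change} in distance from the origin. Arguments with distance labels and cuts are standard in selfish routing; see, e.g., \citet{lin}. We use them quantitatively, in the spirit of the level-set method of \citet{talenti} for elliptic equations. As in Hardy's inequality \citep{hlp}, the best constant is approached by truncating a power law.

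\section{Preliminaries}

An instance $(G,(d_i),\ell)$ consists of a finite directed graph $G=(V,E)$, latency functions $\ell_e$, and commodities $i\in[k]=\{1,\dots,k\}$. Commodity $i$ has demand $d_i>0$, and $\Pc_i\neq\emptyset$ is the set of all simple paths from its origin $s_i$ to its destination $t_i$. A feasible flow $f$ splits $d_i$ into path flows $f_P\ge0$, $P\in\Pc_i$. We write $f_e$ for the edge flows and $\ell_P(f)=\sum_{e\in P}\ell_e(f_e)$ for the path latencies. Each $\ell_e$ is either identically zero or positive on $(0,\infty)$, and
\begin{equation}\label{eq:growth}
\ell_e(x)\le\ell_e(\lambda x)\le\lambda^p\ell_e(x)\qquad(x\ge0,\ \lambda\ge1).
\end{equation}

\begin{definition}
A feasible flow $f$ is a Wardrop equilibrium if, for each $i$, every $P\in\Pc_i$ with $f_P>0$ has latency $\mu_i=\min_{Q\in\Pc_i}\ell_Q(f)$.
\end{definition}

Equilibria exist, and they all give the same vector $\mu$ \citep{beckmann}. A commodity that has a path with identically zero latency affects no other commodity. We discard such commodities, so that $\mu_i>0$ for all $i$.

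We compare equilibria $f$ and $f'$ of instances $(G,(d_i),\ell)$ and $(G,(d'_i),\ell)$, with latencies $\mu$ and $\mu'$. Let
\[
r_i=\mu'_i/\mu_i,\qquad y_i=\mu'_i-\mu_i,\qquad D=\sum_i d_i .
\]
The total cost at $f$ is $C(f)=\sum_i d_i\mu_i$. For $0<q<\infty$, the power mean of a vector $x$ over all travelers is
\[
\|x\|_q=\Big(\frac1D\sum_i d_i|x_i|^q\Big)^{1/q}.
\]
We recall two earlier results for comparison.

\begin{theorem}[\citealp{dafermos}]\label{thm:dn}
For any demands $d$ and $d'$, we have $\sum_i y_i(d'_i-d_i)\ge0$.
\end{theorem}

\begin{theorem}[\citealp{englert,takalloo}]\label{thm:tk}
If $d'=(1+\epsilon)d$, then $\|\mu\|_1\le\|\mu'\|_1\le(1+\delta)\|\mu\|_1$.
\end{theorem}

The degree bound lets us add a nonnegative term for each commodity to Theorem~\ref{thm:dn}. \citet{cheng} combine \eqref{eq:growth} with Jensen's inequality over the whole network to bound total costs. We apply Jensen's inequality along each path instead.

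\begin{theorem}\label{thm:strong}
For any demands $d$ and $d'$,
\begin{equation}\label{eq:strong}
\sum_i y_i(d'_i-d_i)\ \ge\ \sum_{i:r_i>1}d_i\,y_i\,(r_i^{1/p}-1)+\sum_{i:r_i<1}d'_i\,|y_i|\,(r_i^{-1/p}-1).
\end{equation}
\end{theorem}

\begin{proof}
Let $\phi(r)=(r-1)\max\{1,r\}^{1/p}$ for $r\geq0$. This function is linear on $[0,1]$, equals the convex function $r^{1+1/p}-r^{1/p}$ on $[1,\infty)$, and has derivative $1$ at $r=1$. It is therefore convex and increasing.

We ignore edges with identically zero latency. Put $a_e=\ell_e(f_e)$, $a'_e=\ell_e(f'_e)$, and
\[
A_e=f_ea_e\,\phi(a'_e/a_e),\qquad A'_e=f'_ea'_e\,\phi(a_e/a'_e),
\]
with $A_e=0$ if $f_e=0$ and $A'_e=0$ if $f'_e=0$. We claim that $A_e+A'_e\le0$. By symmetry, suppose $f'_e\ge f_e$. Then $A'_e=-f'_e(a'_e-a_e)\le 0$. If $f_e>0$, then \eqref{eq:growth} gives
\[
A_e=(a'_e-a_e)f_e(a'_e/a_e)^{1/p}\le(a'_e-a_e)f'_e,
\]
which proves the claim.

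For $P\in\Pc_i$ with $f_P>0$, we have $\sum_{e\in P}a_e=\mu_i$ and $\sum_{e\in P}a'_e\ge\mu'_i$. By Jensen's inequality,
\[
\sum_{e\in P}a_e\,\phi(a'_e/a_e)\ge\mu_i\,\phi(r_i).
\]
Multiplying by $f_P$ and summing gives $\sum_eA_e\ge\sum_id_i\mu_i\phi(r_i)$. The same argument applies with $f$ and $f'$ exchanged. Hence
\begin{align}
0&\ge\sum_i\big[d_i\mu_i\phi(r_i)+d'_i\mu'_i\phi(1/r_i)\big]\notag\\
&=\sum_{i:r_i>1}y_i\,(d_ir_i^{1/p}-d'_i)+\sum_{i:r_i<1}|y_i|\,(d'_ir_i^{-1/p}-d_i).\label{eq:strong2}
\end{align}
Rearranging gives \eqref{eq:strong}.
\end{proof}

\section{Changes of the Latencies in General Networks}

In this section $d'=(1+\epsilon)d$. Define
\[
\Psi(r)=\max\{r-1,0\}\,\big(r^{1/p}-(1+\epsilon)\big).
\]
The function $\Psi$ is convex on $[1,\infty)$, negative on $(1,1+\delta)$, and positive and increasing on $(1+\delta,\infty)$.

\begin{theorem}\label{thm:general}
Let $d'=(1+\epsilon)d$.
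\begin{enumerate}
\item[(i)] Every instance satisfies
\begin{equation}\label{eq:budget}
\sum_i d_i\mu_i\,\Psi(r_i)\le0.
\end{equation}
\item[(ii)] Let $d_i>0$, $\mu_i>0$ and $r_i\ge1$, $i\in[k]$, be any numbers that satisfy \eqref{eq:budget} strictly. Then there is an acyclic network with $k$ commodities and latency functions of the form $\alpha+\beta x^p$ whose equilibrium latencies are $(\mu_i)$ at demand $d$ and $(r_i\mu_i)$ at demand $d'$.
\end{enumerate}
Consequently, for given $d$ and $\mu$, the closure of the set of attainable $r\in[1,\infty)^k$ is the convex subset of $[1,\infty)^k$ defined by \eqref{eq:budget}.
\end{theorem}

\begin{proof}
(i) The first sum in \eqref{eq:strong2} is the left side of \eqref{eq:budget}, and the second sum is nonnegative.

(ii) We use the following interpolation fact. If $0\le x<x'$, $0<a\le a'$ and $a'x^p\le a(x')^p$, then some latency function of the required form takes the values $a$ at $x$ and $a'$ at $x'$. Its coefficients are
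\begin{equation}\label{eq:interp}
\alpha=\frac{a(x')^p-a'x^p}{(x')^p-x^p}\ge0,\qquad\beta=\frac{a'-a}{(x')^p-x^p}\ge0.
\end{equation}

Put $y_i=(r_i-1)\mu_i$, $I=\{i:r_i>1+\delta\}$ and $J=\{j:1<r_j<1+\delta\}$. All $2k$ terminals will be distinct, no edge will enter an origin, and no edge will leave a destination. Every commodity outside $I$ receives a private edge from its origin to its destination. If it has no other path, \eqref{eq:interp} gives it the required latencies. This settles the commodities outside $I\cup J$, and also the case $I=\emptyset$.

Suppose $I\ne\emptyset$, and let
\[
T=\sum_{i\in I}d_i\mu_i\Psi(r_i),\qquad B=-\sum_{j\in J}d_j\mu_j\Psi(r_j),\qquad \theta_j=-\frac{d_j\mu_j\Psi(r_j)}{B}\quad(j\in J).
\]
Then $0<T<B$ and $\sum_{j\in J}\theta_j=1$. For each pair $(i,j)\in I\times J$, choose positive integers $M$ and $N$ with
\begin{equation}\label{eq:MN}
\frac TB\cdot\frac{y_j}{y_i}\le\frac MN\le\frac{y_j}{y_i},
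\end{equation}
and build a separate grid with $M$ rows and $N$ columns. Each cell of the grid is an edge with latency function $(\mu_i/N)(x/g)^p$, where $g=\theta_jd_i/M$. An \emph{access edge} leads from $s_j$ to a new node $o$. Edges of zero latency lead
\begin{itemize}
\item from the head of each cell to the tails of the next cell in its row and the next cell in its column;
\item from $s_i$ to the first cell of each row, and from the last cell of each row to $t_i$;
\item from $o$ to the first cell of each column, and from the last cell of each column to $t_j$.
\end{itemize}
No path meets two grids. In this grid, a path of commodity $i$ visits every column and so uses at least $N$ cells. A path of commodity $j$ uses the access edge and at least $M$ cells.

In the flow $f$, commodity $i$ sends $g$ along each row, and commodity $j$ uses only its private edge. In the flow $f'$, commodity $i$ sends $(1+\epsilon)g$ along each row, and commodity $j$ sends $(r_i^{1/p}-1-\epsilon)g$ along each column. Every cell then has latency $\mu_i/N$ under $f$ and $r_i\mu_i/N$ under $f'$. Thus commodity $i$ is fully routed on shortest paths in both flows, with the required latencies.

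The access edge carries $0$ under $f$ and $F_{ij}=N(r_i^{1/p}-1-\epsilon)g>0$ under $f'$. We give it the latencies
\[
\mu_j-\frac MN\mu_i\qquad\text{and}\qquad r_j\mu_j-\frac MNr_i\mu_i
\]
at these two flows. By \eqref{eq:MN}, we have $(M/N)\mu_i\le\mu_j(r_j-1)/(r_i-1)<\mu_j$, so the first value is positive. The second exceeds it by $y_j-(M/N)y_i\ge0$, so \eqref{eq:interp} applies. The columns are now shortest paths of commodity $j$ through this grid, with latency $\mu_j$ under $f$ and $r_j\mu_j$ under $f'$.

It remains to define the private edge of $j\in J$. By \eqref{eq:MN},
\[
\sum_{i\in I}F_{ij}\le\frac{B\theta_j}{Ty_j}\sum_{i\in I}d_iy_i(r_i^{1/p}-1-\epsilon)=\frac{B\theta_j}{y_j}=d_j(1+\epsilon-r_j^{1/p}).
\]
The demand left for this edge under $f'$ is therefore at least $d_jr_j^{1/p}$. By \eqref{eq:interp}, we can give it latency $\mu_j$ under $f$ and $r_j\mu_j$ under $f'$. Both flows are then equilibria.

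For the last statement, the left side of \eqref{eq:budget} is continuous and convex on $[1,\infty)^k$ and is negative somewhere. Every solution of \eqref{eq:budget} in this region is thus a limit of strict solutions.
\end{proof}

If $r$ is attainable, then the vector $(\max\{r_i,1\})_i$ satisfies \eqref{eq:budget}. Hence, for given $d$ and $\mu$, Theorem~\ref{thm:general} determines the worst case of every continuous nondecreasing function of $\mu'$. For instance, applying Jensen's inequality to \eqref{eq:budget} recovers the upper bound in Theorem~\ref{thm:tk}. Two further consequences follow.

\begin{corollary}\label{cor:general}
Let $d'=(1+\epsilon)d$ and $\kappa=-\min_r\Psi(r)>0$.
\begin{enumerate}
\item[(i)] For $R>1+\delta$, the commodities with $r_i\ge R$ account for at most a fraction $\kappa/(\kappa+\Psi(R))$ of $C(f)$. This bound is best possible.
\item[(ii)] For every $q\in(0,\infty)$ with $q\ne1$, the ratio $\|\mu'\|_q/\|\mu\|_q$ is unbounded over two-commodity instances.
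\end{enumerate}
\end{corollary}

\begin{proof}
(i) If the fraction is $w$, then \eqref{eq:budget} gives $w\Psi(R)\le(1-w)\kappa$. Every positive $w$ for which this is strict is attained by Theorem~\ref{thm:general}(ii), with $r_1=R$ and $\Psi(r_2)=-\kappa$.

(ii) Take $d_2=\mu_2=1$, $\Psi(r_2)=-\kappa$, and any $r_1>1+\delta$. Fix $0<\eta<\kappa/\Psi(r_1)$. Since $q\ne1$, we can choose $d_1,\mu_1>0$ with $d_1\mu_1=\eta$ and $d_1\mu_1^q=1$. Theorem~\ref{thm:general}(ii) then gives an instance with $\|\mu'\|_q/\|\mu\|_q\ge2^{-1/q}r_1$.
\end{proof}

\section{Changes of the Latencies with a Common Origin}

We now let all commodities have the same origin $s$. Reversing the edges gives the same results for a common destination. Define
\[
h(v)=(1+v)^{1/p}-1 .
\]
The function $h$ is increasing and concave, and $h(\delta)=\epsilon$. Since $\log(1+e^x)$ is convex, so is $x\mapsto h(e^x)$. It follows that $\tau\mapsto h(1/\tau)$ is convex and decreasing on $(0,\infty)$.

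The next lemma is the only place where the upper bounds use the common origin. One can read $v_P(z)$ as the rate, per unit of old travel time, at which path $P$ accumulates extra delay when that delay passes the level $z$.

\begin{lemma}\label{lem:level}
Consider a common origin and any demands $d$ and $d'$. For each $P\in\Pc_i$ with $f_P>0$ and $y_i>0$, there is a step function $v_P:[0,y_i)\to(0,\infty)$ with
\begin{equation}\label{eq:time}
\int_0^{y_i}\frac{\mathrm{d}z}{v_P(z)}\le\mu_i,
\end{equation}
such that for every $z\ge0$,
\begin{equation}\label{eq:cut}
\sum_{i:y_i>z}\ \sum_{P\in\Pc_i:f_P>0}f_P\,h(v_P(z))\le\sum_{i:y_i>z}(d'_i-d_i).
\end{equation}
\end{lemma}

\begin{proof}
Delete the nodes that cannot be reached from $s$. Let $\pi(a)$ and $\pi'(a)$ be the shortest-path distances from $s$ to node $a$ under $f$ and $f'$, and let $Y=\pi'-\pi$. Then $Y(s)=0$ and $Y(t_i)=y_i$. Every edge $e=(a,b)$ satisfies $\pi(b)-\pi(a)\le\ell_e(f_e)$, with equality if $f_e>0$. The same holds for $\pi'$ and $f'$.

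Suppose $Y(b)>Y(a)$ and $f_e>0$. Then
\[
\ell_e(f'_e)\ge\pi'(b)-\pi'(a)=\ell_e(f_e)+Y(b)-Y(a).
\]
Hence $f'_e>f_e$ and $\ell_e$ is not identically zero. Setting $v_e=(Y(b)-Y(a))/\ell_e(f_e)$, we obtain from \eqref{eq:growth} that
\begin{equation}\label{eq:up}
f'_e-f_e\ge f_e\,h(v_e).
\end{equation}
Suppose instead $Y(b)<Y(a)$. If $f'_e>0$, then
\[
\ell_e(f'_e)=\pi'(b)-\pi'(a)<\pi(b)-\pi(a)\le\ell_e(f_e).
\]
So $f'_e\le f_e$ on every edge along which $Y$ decreases.

For $z\ge0$, let $S_z=\{a:Y(a)>z\}$. This set does not contain $s$, and the edges leaving it have $f'_e\le f_e$. Flow conservation therefore gives
\begin{equation}\label{eq:enter}
\sum_{e\text{ entering }S_z}(f'_e-f_e)\le\sum_{i:y_i>z}(d'_i-d_i).
\end{equation}
Each $P\in\Pc_i$ with $f_P>0$ and $y_i>z$ enters $S_z$. Let $e$ be the first edge on which it does so, and put $v_P(z)=v_e$. Entering edges with $f_e=0$ contribute nonnegative terms to \eqref{eq:enter}, so \eqref{eq:cut} follows from \eqref{eq:up}.

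An edge $e=(a,b)$ of $P$ is selected only for $z\in[Y(a),Y(b))$. It thus contributes at most $\ell_e(f_e)$ to the integral in \eqref{eq:time}. Summing over the edges of $P$ proves \eqref{eq:time}.
\end{proof}

If $d'\le d$, then \eqref{eq:cut} at $z=0$ shows that no $y_i$ is positive. Exchanging the two instances, we obtain the familiar kind of monotonicity: with a common origin,
\begin{equation}\label{eq:mono}
d\le d'\implies\mu\le\mu'.
\end{equation}

The best constant for power means is the value of a one-dimensional problem.

\begin{definition}\label{def:gamma}
Let $0<q<\infty$. A measurable function $v:(0,1)\to(0,\infty)$ is \emph{admissible} if $\int_0^1qu^{q-1}h(v(u))\du\le\epsilon$. We define
\[
\Gamma_q=\sup_{v\text{ admissible}}\Big(\int_0^1\frac{\mathrm{d}u}{v(u)}\Big)^{-1}.
\]
\end{definition}

\begin{lemma}\label{lem:gamma}
For all $p$, $\epsilon$ and $0<q<\infty$,
\begin{equation}\label{eq:gamma}
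\frac{(q+1)^2}{4q}\,\delta\ \le\ \Gamma_q\ \le\ \frac{(pq+1)^{p+1}}{(p+1)^{p+1}q^p}\,\delta .
\end{equation}
The two sides agree if $p=1$ or $q=1$. For fixed $p$ and $q$, we have $\Gamma_q/\delta\to(q+1)^2/(4q)$ as $\epsilon\to0$.
\end{lemma}

\begin{proof}
Let $\omega(u)=qu^{q-1}$, a probability density on $(0,1)$. All integrals below are over $(0,1)$.

The function $v(u)=\delta\frac{q+1}{2q}u^{(1-q)/2}$ has $\int\omega v=\delta$, so it is admissible by the concavity of $h$. It also has $\int1/v=4q/(\delta(q+1)^2)$. This proves the lower bound.

Now let $v$ be any admissible function. Jensen's inequality for the convex increasing function $w\mapsto(1+w^p)^{1/p}$ gives $(\int\omega v^{1/p})^p\le\delta$. By H\"older's inequality,
\[
\frac{(p+1)^{p+1}q^p}{(pq+1)^{p+1}}=\Big(\int\omega^{p/(p+1)}\Big)^{p+1}\le\Big(\int\omega v^{1/p}\Big)^p\int\frac1v\le\delta\int\frac1v .
\]
This proves the upper bound.

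For the limit, fix $L>0$ and let $w=\min\{v,L\delta\}$. Concavity gives $h(v)\ge w\,h(L\delta)/(L\delta)$. Since $h(L\delta)\sim L\epsilon$ as $\epsilon\to0$, we get $\int\omega w\le(1+o(1))\delta$, uniformly over admissible $v$. By the Cauchy--Schwarz inequality,
\[
\frac{4q}{(q+1)^2}=\Big(\int\sqrt\omega\Big)^2\le\int\omega w\int\frac1w\le(1+o(1))\Big(\delta\int\frac1v+\frac1L\Big).
\]
Take the infimum over $v$, let $\epsilon\to0$, and then let $L\to\infty$.
\end{proof}

We can now bound every power mean. The growth of the demand need not be uniform.

\begin{theorem}\label{thm:norm}
Consider a common origin and demands $d\le d'\le(1+\epsilon)d$. For every $0<q<\infty$,
\begin{equation}\label{eq:norm}
\|\mu'-\mu\|_q\le\Gamma_q\,\|\mu\|_q .
\end{equation}
For $1\le q<\infty$, we also have
\begin{equation}\label{eq:norm2}
\|\mu'\|_q\le(1+\Gamma_q)\|\mu\|_q\qquad\text{and}\qquad\|\mu'\|_q\le(1+\epsilon)^{p(q+1)^2/(4q)}\|\mu\|_q .
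\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:mono}, $y\ge0$, and we may assume $y\ne0$. For $P\in\Pc_i$, write $y_P=y_i$ and $\mu_P=\mu_i$. Sums and products below range over the paths with $f_P>0$ and $y_P>0$. Define
\[
\lambda_P=\frac{f_Py_P^q}{D\|y\|_q^q},\qquad w_P(u)=v_P(y_Pu)\quad(0<u<1).
\]
The weights $\lambda_P$ sum to one. The right side of \eqref{eq:cut} is at most $\epsilon\sum_{i:y_i>z}d_i$. Multiply \eqref{eq:cut} by $qz^{q-1}$, integrate over $z>0$, and substitute $z=y_Pu$ in the term of $P$. This gives
\[
\sum_P\lambda_P\int_0^1qu^{q-1}h(w_P(u))\du\le\epsilon .
\]
Since $x\mapsto h(e^x)$ is convex, the geometric mean $v=\prod_Pw_P^{\lambda_P}$ is admissible. We now apply H\"older's inequality, then \eqref{eq:time}, and then the arithmetic-geometric mean inequality:
\begin{align*}
\frac1{\Gamma_q}\le\int_0^1\frac{\mathrm{d}u}{v(u)}
&\le\prod_P\Big(\int_0^1\frac{\mathrm{d}u}{w_P(u)}\Big)^{\lambda_P}
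\le\prod_P\Big(\frac{\mu_P}{y_P}\Big)^{\lambda_P}\\
&\le\Big(\sum_P\lambda_P\frac{\mu_P^q}{y_P^q}\Big)^{1/q}
\le\frac{\|\mu\|_q}{\|y\|_q}.
\end{align*}
This proves \eqref{eq:norm}. The triangle inequality gives the first bound in \eqref{eq:norm2}.

For the second bound, \eqref{eq:mono} lets us assume $d'=(1+\epsilon)d$. Split the growth into $n$ steps of factor $(1+\epsilon)^{1/n}$. The weights $d_i/D$ are the same in all steps. By the first bound and Lemma~\ref{lem:gamma}, each step multiplies the norm by at most
\[
1+\Big(\frac{(q+1)^2}{4q}+o(1)\Big)\frac{p\ln(1+\epsilon)}{n}.
\]
Letting $n\to\infty$ completes the proof.
\end{proof}

Lemma~\ref{lem:level} also controls quantiles. For a vector $x$ and $0<\alpha\le1$, let $x^*(\alpha)$ be the largest $z$ such that the commodities with $x_i\ge z$ have total demand at least $\alpha D$. The commodities with $x_i>x^*(\alpha)$ then have total demand less than $\alpha D$.

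\begin{theorem}\label{thm:quantile}
Consider a common origin and demands $d\le d'\le(1+\epsilon)d$. For every integer $j\ge0$,
\[
y^*(2^{-j})\le\big((1+4\epsilon)^p-1\big)\sum_{l=1}^{j+1}\mu^*(2^{-l}).
\]
\end{theorem}

\begin{proof}
Let $z_{-1}=0$ and $z_j=y^*(2^{-j})$. Put $L=z_j-z_{j-1}$ and $b=\mu^*(2^{-j-1})$. It suffices to show that $h(L/b)\le4\epsilon$ whenever $L>0$, and then to sum over $j$.

For $z_{j-1}<z<z_j$, the right side of \eqref{eq:cut} is at most $\epsilon2^{1-j}D$. The commodities with both $y_i\ge z_j$ and $\mu_i\le b$ have total demand at least $2^{-j-1}D$. For each path $P$ that they use, \eqref{eq:time} and the convexity of $\tau\mapsto h(1/\tau)$ give
\[
\frac1L\int_{z_{j-1}}^{z_j}h(v_P(z))\dz\ge h(L/b).
\]
Averaging \eqref{eq:cut} over this interval yields $2^{-j-1}D\,h(L/b)\le\epsilon2^{1-j}D$, as required.
\end{proof}

We finally identify the O-D patterns for which a power mean other than the average is stable. The answer extends to the price of anarchy. For a feasible flow $g$, let $C_q(g)=(\frac1D\sum_Pg_P\ell_P(g)^q)^{1/q}$, and let $\rho_q=\|\mu\|_q/\min_gC_q(g)$. Let $\rho'_q$ be the same quantity for the demand $(1+\epsilon)d$. The usual price of anarchy is $\rho_1$.

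\begin{theorem}\label{thm:dichotomy}
Fix $p$, $\epsilon$, an order $q\in(0,\infty)$ with $q\ne1$, and a nonempty finite set $H$ of ordered pairs of distinct nodes. Consider all networks and demands whose O-D pairs belong to $H$, with $d'=(1+\epsilon)d$. The following are equivalent:
\begin{enumerate}
\item[(a)] $\|\mu'\|_q/\|\mu\|_q$ is bounded from above;
\item[(b)] $\rho'_q/\rho_q$ is bounded from above;
\item[(c)] all pairs in $H$ have the same origin, or all have the same destination.
\end{enumerate}
If (c) holds and $q>1$, then $(1+\epsilon)^{-p}\le\rho'_q/\rho_q\le1+\Gamma_q$.
\end{theorem}

\begin{proof}
The map $g\mapsto(1+\epsilon)g$ is a bijection between the feasible flows of the two instances. By \eqref{eq:growth}, the minimum of $C_q$ is therefore multiplied by a factor in $[1,(1+\epsilon)^p]$. So (a) and (b) are equivalent. Theorem~\ref{thm:norm} shows that (c) implies (a), where for $q<1$ we use $\|\mu'\|_q^q\le\|\mu\|_q^q+\|y\|_q^q$. Together with \eqref{eq:mono}, it also gives the last statement.

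Suppose (c) fails. View $H$ as a bipartite graph between origins and destinations. It is not a star, so it has two disjoint edges. Thus $H$ contains pairs $(s_1,t_1)$ and $(s_2,t_2)$ with $s_1\ne s_2$ and $t_1\ne t_2$. Take the instances of Corollary~\ref{cor:general}(ii), and identify $t_1$ with $s_2$, or $t_2$ with $s_1$, or both, if $H$ requires it. In those instances no edge enters an origin or leaves a destination, and each merged node is a terminal of both commodities. Neither commodity gains a simple path, so (a) fails.
\end{proof}

\section{Examples and Insights}

We begin with the example of \citet{englert}, which is also discussed by \citet{takalloo}. For $c\ge1$, the edges $(s,t_1)$, $(t_1,t_2)$ and $(s,t_2)$ have latency functions $x$, $c^2-1$ and $cx$, and the demands are $d=(1,c)$. Then $\mu=(1,c^2)$ and $y=(c\epsilon,c\epsilon)$. With $p=1$,
\[
d_1\mu_1\Psi(r_1)=c(c-1)\epsilon^2=-d_2\mu_2\Psi(r_2).
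\]
The example thus lies exactly on the boundary of \eqref{eq:budget}. It has a common origin, and $r_1=1+c\epsilon$ is unbounded. This is why Theorems~\ref{thm:norm} and~\ref{thm:quantile} concern the increases $y_i$ and not the ratios $r_i$.

In a general network, the commodities with very large ratios have a small share of the \emph{cost}. For $p=1$ and $K>1$, Corollary~\ref{cor:general}(i) says that those with $r_i\ge1+K\epsilon$ account for at most
\[
\frac1{(2K-1)^2}
\]
of $C(f)$. Their share of the \emph{demand} can be arbitrarily close to one. Take $d=(99,1)$, $r_1=1000$, $r_2\in(1,1+\delta)$, $\mu_2=1$, and $\mu_1$ small. By Theorem~\ref{thm:general}(ii), for every $\epsilon>0$ there is a network in which the latency of $99\%$ of the travelers is multiplied by $1000$.

With a common origin, higher moments behave much like the average. For $p=4$ and $\epsilon=0.1$, the average latency rises by at most $46.5\%$. By \eqref{eq:gamma}, we have $0.522<\Gamma_2<0.549$, so the root mean square latency rises by less than $54.9\%$. With two origins and two destinations it can rise by any amount.

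The next family of networks will give our lower bounds. It repeats the mechanism of the three-edge example at many levels. Each commodity has its own lane, and the early parts of the long lanes attract the new traffic of other commodities.

\begin{lemma}\label{lem:lanes}
Let $0<v_0\le v_1\le\cdots$, and put $x_m=(1+v_m)^{1/p}$ and $x_{-1}=0$. Suppose the positive numbers $d_j$, $b_j$ and $\Delta_j$, $j\in[n]$, satisfy
\begin{equation}\label{eq:lanes}
\sum_{m=0}^{n-j}d_{j+m}(x_m-x_{m-1})\le(1+\epsilon)d_j
\qquad\text{and}\qquad
\sum_{l=1}^j\frac{\Delta_l}{v_{j-l}}\le b_j
\end{equation}
for all $j\in[n]$. Then there is an acyclic common-origin instance with demands $d_j$ and latencies $\mu_j=b_j$ in which $d'=(1+\epsilon)d$ gives
\[
y_j\ge\Delta_1+\dots+\Delta_j\qquad\text{for all }j\in[n].
\]
Each of its latency functions is a constant or a multiple of $x^p$.
\end{lemma}

\begin{proof}
Lane $j$ is a path $s,(j,1),\dots,(j,j)$ whose $l$-th edge has latency function $(\Delta_l/v_{j-l})(x/d_j)^p$. For $l\le j$, an exit edge leads from $(j,l)$ to the destination $t_l$. It has the constant latency
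\[
b_l-\sum_{m=1}^l\frac{\Delta_m}{v_{j-m}},
\]
which is nonnegative by \eqref{eq:lanes} and $v_{j-m}\ge v_{l-m}$.

Route each commodity $j$ along the whole of lane $j$ and then to $t_j$. Every path from $s$ to $t_l$ now has latency $b_l$. So this flow is an equilibrium, and $\mu_l=b_l$.

Next, put flow $d_jx_{j-l}$ on the $l$-th edge of lane $j$, and flow $d_j(x_{j-l}-x_{j-l-1})\ge0$ on the exit edge from $(j,l)$. Flow is conserved at every node $(j,l)$. The latency of the $l$-th edge of each lane rises by exactly $\Delta_l$. Every path from $s$ to $t_l$ therefore has latency $b_l+\Delta_1+\dots+\Delta_l$, so this flow is an equilibrium for the demands it delivers. By the first condition in \eqref{eq:lanes}, these positive demands are at most $(1+\epsilon)d$. The claim follows from \eqref{eq:mono}.
\end{proof}

\section{Discussion on the Tightness of the Bounds}

We first show that Theorem~\ref{thm:norm} is tight for every size of the demand increase when $q\ge1$.

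\begin{theorem}\label{thm:normtight}
Fix $p$, $\epsilon$ and $1\le q<\infty$. Over all common-origin instances with $d'=(1+\epsilon)d$,
\[
\sup\frac{\|\mu'-\mu\|_q}{\|\mu\|_q}=\Gamma_q\qquad\text{and}\qquad\sup\frac{\|\mu'\|_q}{\|\mu\|_q}=1+\Gamma_q .
\]
Moreover, $p(q+1)^2/(4q)$ is the smallest exponent for which the second bound in \eqref{eq:norm2} holds for all $\epsilon>0$.
\end{theorem}

\begin{proof}
Let $v$ be admissible with $\int_0^11/v<\infty$. Replace $v$ by its nonincreasing rearrangement. This preserves $\int_0^11/v$. Since $qu^{q-1}$ is nondecreasing, it also preserves admissibility: the integral of a product is smallest when the factors are oppositely ordered \citep[Chapter~X]{hlp}.

Fix $\theta\in(0,1)$, and let $\sigma=\theta^q$ and $I_m=(\theta^{m+1},\theta^m)$ for $m\ge0$. Then $\int_{I_m}qu^{q-1}\du=(1-\sigma)\sigma^m$. Define $v_m$ as a weighted harmonic mean of $v$ on $I_m$:
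\[
\frac1{v_m}=\frac1{(1-\sigma)\sigma^m}\int_{I_m}\frac{qu^{q-1}}{v(u)}\du .
\]
The sequence $v_m$ is positive and nondecreasing. Jensen's inequality for $\tau\mapsto h(1/\tau)$ gives $(1-\sigma)\sum_m\sigma^mh(v_m)\le\epsilon$. With $x_m$ as in Lemma~\ref{lem:lanes}, this reads
\begin{equation}\label{eq:abel}
\sum_{m\ge0}\sigma^m(x_m-x_{m-1})=(1-\sigma)\sum_{m\ge0}\sigma^mx_m\le1+\epsilon .
\end{equation}
The weight $qu^{q-1}$ varies by a factor of at most $\theta^{1-q}$ on each $I_m$. Hence
\begin{equation}\label{eq:A}
\sum_{m\ge0}\frac{(1-\theta)\theta^m}{v_m}\le A,\qquad\text{where }A=\theta^{1-q}\int_0^1\frac{\mathrm{d}u}{v(u)} .
\end{equation}

Take $d_j=\sigma^j$, $b_j=A\theta^{-j}$ and $\Delta_j=(1-\theta)\theta^{-j}$ for $j\in[n]$. The two conditions in \eqref{eq:lanes} follow from \eqref{eq:abel} and \eqref{eq:A}. Lemma~\ref{lem:lanes} gives an instance with $y_j\ge\theta^{-j}-1$, that is, $y_j/\mu_j\ge(1-\theta^j)/A$. Since $d_j\mu_j^q=A^q$ for every $j$,
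\[
\frac{\|y\|_q^q}{\|\mu\|_q^q}\ge\frac1n\sum_{j=1}^n\Big(\frac{1-\theta^j}{A}\Big)^q,\qquad
\frac{\|\mu'\|_q^q}{\|\mu\|_q^q}\ge\frac1n\sum_{j=1}^n\Big(1+\frac{1-\theta^j}{A}\Big)^q .
\]
As $n\to\infty$, the right sides tend to $A^{-q}$ and $(1+1/A)^q$. Let $\theta\to1$ and take the supremum over $v$. Together with Theorem~\ref{thm:norm}, this proves both equalities.

Finally, \eqref{eq:gamma} and $\delta\ge p\epsilon$ give $\Gamma_q\ge\epsilon\,p(q+1)^2/(4q)$. Letting $\epsilon\to0$ rules out any smaller exponent.
\end{proof}

The sum in Theorem~\ref{thm:quantile} is also unavoidable, for any initial latencies of $2^n$ equal commodities. A single network shows this for all dyadic quantiles at once.

\begin{theorem}\label{thm:quantiletight}
Let $k=2^n$ and $\mu_1\ge\dots\ge\mu_k>0$. There is a common-origin instance with $k$ unit demands and equilibrium latencies $\mu$ in which $d'=(1+\epsilon)d$ gives
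\[
y^*(2^{-j})\ge\frac\delta9\sum_{l=0}^{j}\mu^*(2^{-l})\qquad\text{for }j=0,\dots,n .
\]
\end{theorem}

\begin{proof}
For $l\in[n+1]$, let group $l$ consist of the commodities $i$ with $2^{n-l}<i\le2^{n+1-l}$. Let $N_l$ be its size, so that $N_{l+m}\le2^{1-m}N_l$ for $1\le m\le n+1-l$. The smallest latency in group $l$ is $b_l=\mu^*(2^{1-l})$, which is nondecreasing in $l$.

Take $v_m=(\delta/3)(3/2)^m$ and $\Delta_l=\delta b_l/9$. We check \eqref{eq:lanes} for $n+1$ lanes with demands $N_l$. The second condition holds because $\sum_{m\ge0}1/v_m=9/\delta$. The first holds because, by concavity,
\[
x_0+\sum_{m\ge1}2^{1-m}(x_m-x_{m-1})=\sum_{m\ge1}2^{-m}x_m\le\Big(1+\sum_{m\ge1}2^{-m}v_m\Big)^{1/p}=1+\epsilon .
\]

In the network of Lemma~\ref{lem:lanes}, give each commodity $i$ of group $l$ its own destination, reached from $t_l$ by an edge of constant latency $\mu_i-b_l$. Its latency is then $\mu_i$, and its increase is at least $\Delta_1+\dots+\Delta_l$. Groups $j+1,\dots,n+1$ contain a fraction $2^{-j}$ of the demand, so $y^*(2^{-j})\ge\Delta_1+\dots+\Delta_{j+1}$.
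\end{proof}

Since $(1+4\epsilon)^p-1\le4^p\delta$, Theorems~\ref{thm:quantile} and~\ref{thm:quantiletight} differ only by a factor depending on $p$ and a shift of one in the summation range. As an illustration, fix $p$ and $\epsilon$, and take $k=2^n$ commodities with unit demands and unit initial latencies. The largest possible increase is $\Theta(\log k)$ with a common origin. In general networks, Theorem~\ref{thm:general} shows that it is governed by $\Psi(r_1)\le(k-1)\kappa$, and so it is $\Theta(k^{p/(p+1)})$.

Some questions remain. Inequality \eqref{eq:strong} restricts the outcomes in which some latencies fall, but we have not characterized those outcomes. For $p\ge2$ and $q>1$, the best constant $\Gamma_q$ is given by Definition~\ref{def:gamma} and bracketed by \eqref{eq:gamma}, and we have no closed form for it. We have not shown that \eqref{eq:norm} is tight for $q<1$, and we do not claim that the bounds on $\rho'_q/\rho_q$ in Theorem~\ref{thm:dichotomy} are tight.

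\end{document}
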